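# QUARTET PARAMETER RECOVERY FROM A SINGLE REFERENCE LEAF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an array of pattern frequencies for $n\ge4$ taxa. Suppose each of its 4-taxon marginals arises from the general Markov model on a binary tree, with non-zero base frequencies, invertible transition matrices, and an internal edge of non-zero log-det length. Allman and Rhodes proved that one $n$-taxon tree and one set of parameters then induce all the quartet models, and that both are unique up to relabeling of hidden states. We give a short, self-contained proof, for complex as well as stochastic parameters. Each internal vertex is recorded by an unordered basis of vectors, read from three taxa of which one is fixed throughout. These bases supply the tree and its parameters together, so that no models on overlapping subtrees have to be glued.

## 1. Introduction

Quartet methods build a phylogeny for many taxa out of inferences made on four taxa at a time. For distance data the justification is classical: by the 4-point condition [Bun71], a metric fits a tree as soon as its restriction to every quartet does. Allman and Rhodes [AR04, Theorem 5] found the counterpart for the general Markov model of sequence mutation. If every quartet marginal of an array $X$ comes from parameters meeting the non-degeneracy conditions they call *c.i.d.*, then all these parameters are induced from a single, essentially unique, c.i.d. model on all the taxa. This model reproduces the quartet marginals of $X$, though it need not reproduce $X$ itself.

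Their proof, the only one we know of, has three parts. The tree comes from the theorem of Bandelt and Steel [BS95], which allows the negative edge lengths that complex parameters can produce. Uniqueness comes from an extension to complex parameters of Chang's identifiability theorem [Cha96]. The parameters are then built by induction on the number of taxa: two models on $n-1$ taxa are glued after their hidden states have been aligned, and the quartets contained in neither are checked in two cases, with further alignments in each.

Here we prove the same statement, Theorem 6 below, without the third part. What we need in place of the first two is proved directly, so that no outside result is assumed.

Two observations make this possible. First, fix a leaf $r$, and describe a model by its transition matrices from $r$ to each vertex. These matrices satisfy no equations linking one vertex to another, and relabeling hidden states merely reorders their columns. So it is enough to attach an unordered set of columns, or *frame*, to each internal vertex. Each triad containing $r$ supplies a frame, and the equalities among these frames give the tree. Second, the model so obtained fits the quartets containing $r$ by construction. Every triad lies in such a quartet, and a c.i.d. quartet model is determined by its triads. The model therefore fits all the other quartets too.

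The individual tools have earlier sources. Lemma 3 is Chang's eigenvector argument expressed through idempotents, and Proposition 4 is a form of his theorem. Mossel and Roch [MR06, Section 2.1], following Chang, compute edge matrices as quotients of matrices from a reference leaf, and use that leaf to keep hidden labels consistent. Both works assume that a global model exists, whereas here its existence is the issue. Lemma 5 is the binary case of the theorem of Böcker and Dress on symbolic ultrametrics [BD98]; see also [Gur84], and [GLW18, HMS19] for unrooted versions. Semple and Steel [SS99] applied such ideas to pairwise data with values in a non-commutative group. Our determinant identities are multiplicative forms of those for the log-det distance [Ste94], and their use in constructing the tree takes the place of [BS95]. A different question, that of which full $n$-taxon distributions arise from non-singular parameters on a given tree, is answered in [ART14]. The contribution here is to use frames as the symbols of an ultrametric, and to combine this with the passage through triads to eliminate the gluing.

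## 2. Notation and Terminology

Fix the number $\kappa$ of bases, and let $\mathbf 1$ be the column vector of $\kappa$ ones. Trees have leaves labeled by taxa and internal vertices of valence 3. A set $K$ of taxa induces from a tree $T$ a tree $T_K$, whose vertices we regard as vertices of $T$. Sets of three and four taxa are *triads* and *quartets*, and $ab|cd$ is the quartet tree whose internal edge separates $a,b$ from $c,d$. If $X$ is a $\kappa\times\cdots\times\kappa$ complex array with one index for each taxon, then $X_K$ is its marginal on $K$. In particular, $X_{ab}$ is a matrix with rows indexed by the base at $a$.

**Definition.** A *model* $\mathcal M$ consists of a tree $T$ together with

- a row vector $\mathbf p_x\in\mathbb C^\kappa$ for each vertex $x$, with no zero entry and with $\mathbf p_x\mathbf 1=1$, and
- an invertible complex $\kappa\times\kappa$ matrix $M_{xy}$ for each directed edge $x\to y$, with $M_{xy}\mathbf 1=\mathbf 1$,

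such that, with $D_x=\operatorname{diag}(\mathbf p_x)$,
$$
\mathbf p_y=\mathbf p_xM_{xy},\qquad D_yM_{yx}=M_{xy}^TD_x. \tag{1}
$$
The model is *stochastic* if all entries of these vectors and matrices are real and non-negative.

A model is thus a tree with coherent, identifiable parameters in the sense of [AR04]. For any vertices $x,y$, let $M_{xy}$ be the product of the matrices along the path from $x$ to $y$, with $M_{xx}=I$. Applying (1) one edge at a time shows that it holds for these products as well.

**Definition.** A model is *c.i.d.* (coherent, identifiable, and distance-informative) if, for all distinct internal vertices $u,v$,
$$
\left|\det\left(D_u^{1/2}M_{uv}D_v^{-1/2}\right)\right|\ne1. \tag{2}
$$

**Definition.** Two models are *equivalent*, written $\mathcal M\cong\mathcal M'$, if they have the same tree and there are permutation matrices $P_x$, equal to $I$ at the leaves, with $\mathbf p'_x=\mathbf p_xP_x$ and $M'_{xy}=P_x^{-1}M_{xy}P_y$. The *restriction* $\mathcal M|_K$ is the model on $T_K$ that retains the $\mathbf p_x$ and $M_{xy}$ belonging to its vertices and edges.

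Equivalence preserves both stochasticity and the left side of (2).

The *expected frequency array* $E=E(\mathcal M)$ is defined by choosing a root $z$ and summing
$$
\mathbf p_z(i_z)\prod_{x\to y}M_{xy}(i_x,i_y)
$$
over the bases $i_v$ at internal vertices, the product being over edges directed away from $z$. By (1), moving the root across an edge changes no term. Equivalent models have the same array, since only summation indices are renamed. Moreover $E(\mathcal M)_K=E(\mathcal M|_K)$. Indeed, with the root in $K$, the branches containing no taxon of $K$ sum to 1, and summing at the remaining vertices of valence 2 multiplies matrices along paths.

In particular $E_{ac}=D_aM_{ac}$. If $T$ induces $ab|cd$, then all four paths from $\{a,b\}$ to $\{c,d\}$ pass through a common vertex $v$. Writing $E_{ac}=(D_aM_{av})M_{vc}$, and likewise for the other three paths, gives
$$
\det E_{ac}\,\det E_{bd}=\det E_{ad}\,\det E_{bc}. \tag{3}
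$$

## 3. Frames, Triads, and Identifiability

Throughout this section, trees are rooted at a taxon $r$. For distinct taxa $a,b\neq r$, let $a\wedge b$ be the vertex where the paths from $r$ to $a$ and to $b$ part. Every internal vertex has this form. Given a model, put
$$
G_x=M_{rx}.
$$
These matrices can be prescribed independently of one another.

**Lemma 1.** *Let $\mathbf p$ be a row vector with $\mathbf p\mathbf 1=1$. For each vertex $x$ of a tree $T$, let $G_x$ be an invertible matrix such that $G_x\mathbf 1=\mathbf 1$ and $\mathbf pG_x$ has no zero entry, with $G_r=I$. Then exactly one model on $T$ has $\mathbf p_r=\mathbf p$ and $M_{rx}=G_x$ for all $x$. Reordering the columns of the $G_v$ at internal vertices gives an equivalent model.*

*Proof.* We are forced to set $\mathbf p_x=\mathbf pG_x$ and, for each edge $x\to y$ directed away from $r$,
$$
M_{xy}=G_x^{-1}G_y,\qquad M_{yx}=D_y^{-1}M_{xy}^TD_x .
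$$
Then $\mathbf p_x\mathbf 1=1$, $M_{xy}\mathbf 1=\mathbf 1$ and $\mathbf p_xM_{xy}=\mathbf p_y$. In the reverse direction, $M_{yx}\mathbf 1=D_y^{-1}\mathbf p_y^T=\mathbf 1$ and $\mathbf p_yM_{yx}=\mathbf 1^TD_x=\mathbf p_x$. The second equation of (1) holds in both directions, by transposition, so we have a model. Replacing each $G_x$ by $G_xP_x$ in these formulas gives the transformation that defines equivalence. $\square$

**Definition.** The *frame* $F(a,b)$ is the unordered set of columns of $G_{a\wedge b}$. The *profile* of a model at $r$ consists of $\mathbf p_r$, the matrices $G_a$ for the taxa $a\ne r$, and all the frames $F(a,b)$. The *weight* of a frame $F$ is the positive number
$$
w(F)=\frac{|\det\operatorname{diag}(\mathbf p_rG)|}{|\det G|^2},
$$
where $G$ has the elements of $F$ as its columns, in any order.

Note that $w(F)$ depends only on $F$ and $\mathbf p_r$. Also, if $r\in K$, then the profile of $\mathcal M|_K$ is the part of the profile of $\mathcal M$ indexed by taxa in $K$.

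**Lemma 2.** *Let $\mathcal M$ be a model with tree $T$ and array $E$.*

(i) *For distinct taxa $a,b\ne r$, we have $|\det E_{ab}|=w(F(a,b))\,|\det G_a|\,|\det G_b|$.*

(ii) *If $T$ induces $ab|cr$, then $F(a,c)=F(b,c)$. If $\mathcal M$ is also c.i.d., then this frame and $F(a,b)$ have different weights.*

*Proof.* Let $v=a\wedge b$. By (1), $E_{ab}=D_aM_{av}M_{vb}=(G_v^{-1}G_a)^TD_v(G_v^{-1}G_b)$, which gives (i). In (ii), $a\wedge c$ and $b\wedge c$ are the same vertex $u$, a proper ancestor of $v$. Since $G_v=G_uM_{uv}$, the ratio $w(F(a,c))/w(F(a,b))$ is the square of the left side of (2). $\square$

To recover a frame from data, we read a triad array as a multiplication table.

**Lemma 3.** *In any model, the marginal $E_{rab}$ determines $\mathbf p_r$, $G_a$, $G_b$ and $F(a,b)$.*

*Proof.* The first three are given by $E_r=\mathbf p_r$, $E_{ra}=D_rG_a$ and $E_{rb}=D_rG_b$. Let $G=G_{a\wedge b}$, write $\circ$ for the entrywise product on $\mathbb C^\kappa$, and define a second bilinear product by
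$$
f*g=G\left(G^{-1}f\circ G^{-1}g\right).
$$
With $e_1,\dots,e_\kappa$ the standard basis, the definition of the triad array, rooted at $r$, reads
$$
E_{rab}(\,\cdot\,,j,k)=D_r\left(G_ae_j*G_be_k\right).
$$
The columns of $G_a$ form a basis, as do those of $G_b$, so $E_{rab}$ determines $*$.

The idempotents of $\circ$ are the vectors of zeros and ones. The primitive ones, meaning those that are non-zero and not a sum of two non-zero idempotents, are the $e_i$. Since $G$ is an isomorphism from $(\mathbb C^\kappa,\circ)$ to $(\mathbb C^\kappa,*)$, the frame $F(a,b)$ is the set of primitive idempotents of $*$. $\square$

It will matter that the next statement requires (2) of only one of the two models.

**Proposition 4.** *Let $\mathcal M$ and $\mathcal M'$ be models on the same set of at least three taxa, with $\mathcal M'$ c.i.d. If they have the same profile at some taxon $r$, then $\mathcal M\cong\mathcal M'$. In particular, this holds if $E(\mathcal M)$ and $E(\mathcal M')$ agree on all triads.*

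*Proof.* Let $T,T'$ be their trees. If $T$ induces $ab|cr$, then $F(a,c)=F(b,c)$. By Lemma 2(ii) for $\mathcal M'$, this rules out both $ac|br$ and $bc|ar$ in $T'$. So the trees agree on all quartets containing $r$.

In either tree, the taxa descended from $a\wedge b$ are $a$, $b$, and those further $c\neq r$ for which the induced tree is not $ab|cr$. These descendant sets, ordered by inclusion, determine the rooted tree, so $T=T'$. The matrices $G_x$ of the two models now agree at the leaves, and agree up to column order at internal vertices. Lemma 1 gives $\mathcal M\cong\mathcal M'$. The last assertion follows from Lemma 3. $\square$

## 4. Quartets and Recovery of the Global Model

We first show when symbols attached to pairs of taxa can be placed on the vertices of a tree. This is the case of [BD98] that we need.

**Lemma 5.** *Let $L$ be a finite non-empty set of taxa, with $r\notin L$. Suppose a symbol $F(a,b)=F(b,a)$ is given for all distinct $a,b\in L$, and that*

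(a) *for any distinct $a,b,c$, exactly two of $F(a,b),F(a,c),F(b,c)$ are equal;*

(b) *no distinct $a,b,c,d$ and symbols $\alpha\ne\beta$ satisfy*
$$
F(a,b)=F(b,c)=F(c,d)=\alpha,\qquad F(a,c)=F(a,d)=F(b,d)=\beta. \tag{4}
$$

*Then there is a tree on $L\cup\{r\}$ in which $F(a,b)$ depends only on $a\wedge b$.*

*Proof.* If $|L|=1$, take a single edge. Otherwise, choose disjoint non-empty sets $A,B\subset L$ such that $F$ has a constant value $\alpha$ on $A\times B$, with $A\cup B$ as large as possible. We claim that $A\cup B=L$.

Suppose $d\in L$ lies in neither set. Since $d$ can be added to neither, there are $a\in A$ and $b\in B$ with $F(a,d)\neq\alpha$ and $F(b,d)\ne\alpha$. By (a), these two symbols have a common value $\beta$. Since the pair $A\cup B,\{d\}$ has a larger union, some $c\in A\cup B$ has $F(c,d)\ne\beta$. By symmetry, assume $c\in A$. Now (a) for $b,c,d$ gives $F(c,d)=\alpha$. Then (a) for $a,c,d$ gives $F(a,c)\in\{\alpha,\beta\}$, and (a) for $a,b,c$ excludes $\alpha$. Thus (4) holds, a contradiction.

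By induction there are suitable trees for $A$ and for $B$. Merge their two copies of $r$ into one vertex $v$, and attach a new leaf $r$ to $v$. The pairs meeting at $v$ are exactly those with one member in each of $A$ and $B$, and all have symbol $\alpha$. $\square$

**Definition.** An array $X$ for $n\ge4$ taxa has *Property (P4)* if for every quartet $Q$ there is a c.i.d. model $\mathcal M_Q$ on $Q$ with $X_Q=E(\mathcal M_Q)$.

We can now prove the theorem of Allman and Rhodes. In their terminology, the relation $\mathcal M|_Q\cong\mathcal M_Q$ is *compatibility*.

**Theorem 6** ([AR04, Theorem 5]). *Let $X$ be an array for $n\geq4$ taxa with Property (P4). Then there is a c.i.d. model $\mathcal M$ on the $n$ taxa with $\mathcal M|_Q\cong\mathcal M_Q$ for every quartet $Q$. Its tree is unique, and its parameters are unique up to permutations at the internal vertices. Moreover, $\mathcal M$ is stochastic exactly when all the $\mathcal M_Q$ are.*

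Together with Proposition 4, this gives at once:

**Corollary 7** ([AR04, Corollary 6]). *If $X$ has Property (P4), then exactly one array of the form $E(\mathcal M)$, with $\mathcal M$ c.i.d., has the same quartet marginals as $X$.*

*Proof of Theorem 6.* Fix a taxon $r$, and let $L$ be the set of the others. By Lemma 3, the profiles at $r$ of the models $\mathcal M_Q$ with $r\in Q$ are all parts of a single list, determined by $X$:
$$
\mathbf p=X_r,\qquad G_a=\operatorname{diag}(\mathbf p)^{-1}X_{ra},\qquad F(a,b)\qquad(a,b\in L,\ a\ne b). \tag{5}
$$
These models share $\mathbf p$, so they also share the weight function $w$.

*Construction.* We apply Lemma 5 to the frames in (5). Condition (a) follows from Lemma 2(ii) for the quartet $\{r,a,b,c\}$. If (4) held, the same lemma and quartet would give $w(\alpha)\ne w(\beta)$. By Lemma 2(i), applied in quartets containing $r$, the numbers
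$$
|\det X_{ab}\det X_{cd}|,\qquad|\det X_{ad}\det X_{bc}|,\qquad|\det X_{ac}\det X_{bd}|
$$
would be $w(\alpha)^2$, $w(\alpha)w(\beta)$ and $w(\beta)^2$, each multiplied by $|\det(G_aG_bG_cG_d)|$. They would therefore be distinct. But two of them are equal, by (3) for the model on $\{a,b,c,d\}$. So (b) holds.

Let $T$ be the tree given by Lemma 5. For each internal vertex $v=a\wedge b$, let $G_v$ have the elements of $F(a,b)$ as its columns, in any order, and put $G_r=I$. Up to column order, every $G_x$ is a matrix $M_{ry}$ of some quartet model with $\mathbf p_r=\mathbf p$, so it meets the hypotheses of Lemma 1. We obtain a model $\mathcal M$ on $T$ with profile (5).

*Compatibility and uniqueness.* If $r\in Q$, then $\mathcal M|_Q$ and $\mathcal M_Q$ have the same profile, so they are equivalent by Proposition 4. Every triad lies in a quartet containing $r$, and hence $E(\mathcal M)$ and $X$ agree on all triads. For an arbitrary quartet $Q$, the models $\mathcal M|_Q$ and $\mathcal M_Q$ thus have the same triad marginals, and Proposition 4 gives $\mathcal M|_Q\cong\mathcal M_Q$.

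Any two distinct internal vertices $u,v$ of $T$ are the internal vertices of some $T_Q$: at each of them, choose one taxon from each of the two branches not containing the other vertex. So $\mathcal M$ inherits (2) from the $\mathcal M_Q$, and is c.i.d. Any other model compatible with all the $\mathcal M_Q$ has the same triad marginals as $\mathcal M$, and so is equivalent to $\mathcal M$ by Proposition 4.

*Stochasticity.* Taking $u,v$ adjacent in the choice above shows that every edge of $T$ is an edge of some $T_Q$. This includes the pendant edges, since for $n\ge4$ every internal vertex has an internal neighbor. So if all the $\mathcal M_Q$ are stochastic, then so is $\mathcal M$. The converse holds because products of non-negative matrices are non-negative. $\square$

## References

[AR04] E. S. Allman and J. A. Rhodes. Quartets and parameter recovery for the general Markov model of sequence mutation. *Appl. Math. Res. Express*, 2004(4):107–131, 2004. Numbering refers to the version of May 15, 2004.

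[ART14] E. S. Allman, J. A. Rhodes, and A. Taylor. A semialgebraic description of the general Markov model on phylogenetic trees. *SIAM J. Discrete Math.*, 28:736–755, 2014. `arXiv:1212.1200`.

[BD98] S. Böcker and A. W. M. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Adv. Math.*, 138:105–125, 1998.

[BS95] H.-J. Bandelt and M. A. Steel. Symmetric matrices representable by weighted trees over a cancellative abelian monoid. *SIAM J. Discrete Math.*, 8:517–525, 1995.

[Bun71] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, pages 387–395. Edinburgh University Press, 1971.

[Cha96] J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.*, 137:51–73, 1996.

[GLW18] S. Grünewald, Y. Long, and Y. Wu. Reconstructing unrooted phylogenetic trees from symbolic ternary metrics. `arXiv:1702.00190v3`, 2018.

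[Gur84] V. A. Gurvich. Some properties and applications of complete edge-chromatic graphs and hypergraphs. *Soviet Math. Dokl.*, 30:803–807, 1984.

[HMS19] K. T. Huber, V. Moulton, and G. E. Scholz. Three-way symbolic tree-maps and ultrametrics. *J. Classification*, 36:513–540, 2019. `arXiv:1707.08010`.

[MR06] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 16:583–614, 2006. `arXiv:cs/0502076`.

[SS99] C. Semple and M. Steel. Tree representations of non-symmetric group-valued proximities. *Adv. in Appl. Math.*, 23:300–321, 1999.

[Ste94] M. Steel. Recovering a tree from the leaf colourations it generates under a Markov model. *Appl. Math. Lett.*, 7(2):19–24, 1994.
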